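# Federated Sampling at the Price of the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be exchanged to draw one sample from a posterior whose likelihood is split among clients. For a Gaussian prior and a log-concave likelihood with information gain $r$, we give a protocol with shared randomness in which each client sends and receives $\tilde O(r^2)$ bits. The bound involves neither the dimension of the model nor the number of clients. It is polylogarithmic in the condition number and in the total variation accuracy. The protocol compresses in both directions. The iterate is compressed by a Gibbs sampler on random subspaces of dimension $\tilde O(r)$, which we show mixes in polylogarithmically many steps. The gradients are compressed by simulating Langevin paths from scalar sketches. Without smoothness, we obtain a bound polynomial in the negative log-evidence and the inverse accuracy.

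## 1 Introduction

Communication in federated sampling is usually counted in vectors with $d$ coordinates, one for each model parameter. Karagulyan and Richtárik (2023) introduced the ELF algorithms to compress these vectors on both the uplink and the downlink. They expected a saving, but their guarantees do not improve on uncompressed Langevin Monte Carlo (LMC).

There is reason to hope for a cost that does not involve $d$ at all. A party who knows the posterior can transmit a sample from it using shared randomness and about $\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$ bits (Harsha et al., 2010). In the federated setting nobody knows the posterior. We show that for log-concave likelihoods the cost nevertheless stays polynomial in the information that the data carry.

Our target is
$$
\pi(x)\propto \exp\big(-\tfrac12|x|^2-F(x)\big),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad x\in\mathbb R^d, \tag{1}
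$$
where only client $i$ knows $F_i$. Any public Gaussian prior takes this form after a change of variables. Suppose that $0\preceq\nabla^2F\preceq M$, and let $x_*$ be the mode of $\pi$. We measure information by any number $r\ge1$ with
$$
r\ \ge\ \log\det(I+M)+|x_*|^2. \tag{2}
$$
In the Gaussian linear model, $\frac12\log\det(I+M)$ is the mutual information between parameter and data, known as the information gain (Srinivas et al., 2010). There the right side of (2) is, in expectation, between two and four times this quantity.

We introduce three methods:

- **RFG**, the random-feature Gibbs sampler, for primal compression. It reduces (1) to polylogarithmically many log-concave problems of dimension $\tilde O(r)$ (Section 3.1).
- **SLA**, the sketched Langevin algorithm, for dual compression. It solves such a problem in dimension $m$ with $\tilde O(m^2)$ bits per client (Section 3.2).
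- **RFG+SLA**, for bidirectional compression. It samples from (1) with $\tilde O(r^2)$ bits per client (Section 3.3).

The last bound is our main result. The output is accurate in total variation on all of $\mathbb R^d$, although for large $d$ the whole transcript is shorter than one gradient.

### 1.1 Langevin sampling

The Langevin diffusion for a potential $V$ is
$$
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .
$$
It preserves the law proportional to $e^{-V}$, and LMC is its Euler scheme. By Girsanov's theorem, its path has KL divergence $\frac14\mathbb E\int|\nabla V(X_t)|^2dt$ from the driftless path. We call $\mathbb E\int|\nabla V(X_t)|^2dt$ the *energy*. Our protocols pay for the energy of a path and only logarithmically for its number of steps. Discretization bias can therefore be removed almost for free.

### 1.2 Primal and dual compression

ELF compresses gradients with EF21 (Richtárik et al., 2021) and iterates with EF21-P (Gruntkowska et al., 2023). In both, the receiver holds an approximation whose error must be controlled.

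We keep the division into primal and dual compression, but all parties hold the same iterate exactly. It is a linear combination of public Gaussian vectors, and communication serves only to determine the coefficients.

### 1.3 Related work

Vono et al. (2022) and Sun et al. (2022) analyzed Langevin algorithms with compressed uplink before ELF. Liang et al. (2026) reduce the number of rounds with Hamiltonian dynamics. Under a log-Sobolev inequality, Guo et al. (2026) need a number of gradients that is subpolynomial in $d$ and almost linear in the condition number. Each of those gradients still has $d$ coordinates.

Two other lines of work each remove one of these dependences. Samplers that use only function values can be federated with one scalar per evaluation. Kook and Vempala (2024) use $\tilde O(d^{3.5})$ evaluations for arbitrary log-concave targets, and Liu et al. (2026) make the dominant rounding step cubic. These bounds are insensitive to conditioning but polynomial in $d$.

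Conversely, preconditioned Crank–Nicolson (Cotter et al., 2013) and the sampler of Gopi et al. (2022) are insensitive to $d$, but slow down as the likelihood sharpens. The same holds for sketched gradient descent in optimization (Yue et al., 2023). Likelihood-informed samplers (Cui et al., 2016) address both issues by computing the informed subspace, but a basis of that subspace takes about $rd$ numbers. We know of no earlier sampling protocol that avoids polynomial dependence on both dimension and conditioning.

The closest relative of RFG is elliptical slice sampling (Murray et al., 2010), which moves in the span of the current point and one prior draw. RFG uses many draws, as in random features (Rahimi and Recht, 2007). It refreshes them as iterative sketching does in optimization (Zhang et al., 2013; Pilanci and Wainwright, 2016). Klartag and Regev (2011) showed that random subspaces see the correct measure of large subsets of the sphere. Theorem 4 starts from a Gaussian form of that fact.

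SLA uses the proximal sampler (Lee et al., 2021), randomized smoothing (Duchi et al., 2012), and the Gaussian comparison of Bizeul and Klartag (2025). Like Jia et al. (2021), it trades the number of directions being learned against the cost of a sample. Its path simulation adapts blockwise rejection sampling from interactive compression (Barak et al., 2013) and precision sampling (Andoni et al., 2011). Its dyadic sketches resemble the counter of Dwork et al. (2010).

### 1.4 Structure of the paper

Section 2 fixes the model, and Section 3 describes the algorithms. Section 4 states the guarantees. Section 5 outlines the proofs, and Section 6 concludes. The complete proofs are in the appendices.

## 2 Problem setup

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|z|_A^2=z^\top Az$. The letter $Z$ denotes a fresh standard Gaussian vector, and $c,C$ denote positive absolute constants. An inequality $\rho\le K\pi$ is between measures.

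For symmetric matrices, $N(A,a)$ is the number of eigenvalues of $A$ above $a$. We write $A\preceq_jA'$ if $A'-A$ has at most $j$ negative eigenvalues. These indices add along chains of inequalities.

### 2.1 Mathematical framework

**Definition 1 (Protocol).** A server and $n$ clients share public randomness and exchange bits interactively. Local computation is free. The cost is the expected number of bits that one client sends and receives.

**Definition 2 (Query).** In a query, each client computes one real number from its own function and the public data, and the server broadcasts the average.

Our protocols communicate only through queries.

**Assumption 1.** Each $F_i$ is $C^2$, and client $i$ knows a matrix $M_i$ with $0\preceq\nabla^2F_i\preceq M_i$. Set $M=\frac1n\sum_iM_i$. The parties know a number $r\ge 1$ satisfying (2), and a number $L\ge1$ with $\operatorname{tr}M_i+|\nabla F_i(0)|\le L$ for all $i$.

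No similarity between clients is assumed.

**Conventions.** Each theorem has an integer parameter $\ell$, a sufficiently large constant multiple of a stated logarithm. The notation $\tilde O$ hides powers of $\ell$. A quantity is *moderate* if it is at most $e^{C\ell}$, and *negligible* if it is at most $e^{-c\ell^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Queries are rounded to $\ell^{O(1)}$ bits.

We analyze an ideal run, in which laws at negligible total variation (TV) distance are identified and exceptional events stop the run. Suppose that the ideal run makes at most $Q$ queries in expectation. We then stop the actual run after $4Q/\varepsilon$ queries. For moderate $Q$, this adds at most $\varepsilon/4$ plus a negligible amount to the TV error, and the actual expected number of queries is $O(Q)$.

## 3 The algorithms

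### 3.1 Primal compression: RFG

Let $m=2\lceil r\ell^3\rceil$ and $\lambda\in[0.9,1.1]$. For $G\in\mathbb R^{d\times m}$, define the strongly log-concave law
$$
\mu_G(w)\propto\exp\big(-\tfrac\lambda2|w|^2-F(Gw)\big),\qquad w\in\mathbb R^m .
$$
Below, $G'$ is a fresh $d\times(m-1)$ matrix with independent $\mathcal N(0,1/m)$ entries. One *step* from $g\in\mathbb R^d$ sets
$$
G=[g,G'],\qquad w\sim\mu_G,\qquad g^+=Gw/|w|. \tag{3}
$$
At equilibrium, given $|w|$, the point $Gw$ follows the posterior for the prior $\mathcal N(0,|w|^2I/m)$. A final rejection step conditions on $|w|^2=m$.

**Algorithm 1 (RFG).**

*Subroutine* Chain($\lambda$):

1. Draw $g\sim\mathcal N(0,I/m)$ and make $\ell^3$ steps (3).
2. Replace $g$ by $\sqrt{1-\sigma^2}\,g+\sigma Z/\sqrt m$, where $\sigma=e^{-\ell^3/4}$.
3. Set $G=[g,G']O$, where $O$ is a uniformly random orthogonal matrix. Draw $w\sim\mu_G$ and return $(G,w)$.

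*Main routine:*

1. Choose $\lambda$ by $\ell$ bisection steps. In each, move $\lambda$ upward if the median of $|w|$ over $\ell^3$ calls to Chain exceeds $\sqrt m$, and downward otherwise.
2. Call Chain($\lambda$). Let $S$ be spanned by the $m/2$ lowest eigenvectors of $G^\top MG$. Write $w=u+te$, with $u\perp S$, $t>0$ and a unit vector $e\in S$.
3. Put $t_*=\sqrt{m-|u|^2}$ and $p(t)\propto t^{m/2-1}\mu_G(u+te)$. If $t_*$ is real and $|t-t_*|\le\ell^{-2}$, output $G(u+t_*e)$ with probability
$$\min\Big\{1,\ \frac{\sqrt m\,p(t_*)}{6\,t_*\,p(t)}\Big\}.$$
If there is no output, return to line 2, at most $\ell^5$ times.

### 3.2 Dual compression: SLA

SLA samples from $e^{-f}$ on $\mathbb R^m$, where $f=\frac1n\sum_if_i$ is convex. We rescale so that each $f_i$ is $1$-Lipschitz. The algorithm maintains a preconditioner $\Gamma$, which only increases, and a *sampler*, which produces fresh approximate samples.

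Each round uses coordinates in which the current $\Gamma$ is the identity. In these coordinates, define
$$
f_s(x)=\mathbb Ef(x+sZ/P),\qquad P=\ell^{100},\qquad \nu\propto e^{-f_s},\qquad \mathbf C(y)=\operatorname{Cov}_{X\sim\nu}(X\mid X+Z=y).
$$
At *level* $k$, the parameters are
$$
g=\ell^{-50}k,\qquad s=\frac g{4m},\qquad T=\ell^{120}k,\qquad \delta=\ell^{-2},\qquad \eta=\ell^{-40}.
$$
The exponents are chosen for ease of checking.

A *relaxation* from $X_0$ is one proximal step. Draw $y=X_0+\sqrt{T+1}\,Z$. Run the Langevin diffusion for $f_s(x)+|x-y|^2/(2T+2)$ from $X_0$ for time $\ell^3(T+1)$. Return its endpoint $X$, together with
$$
Y=X+\frac{y-X}{T+1}+\sqrt{\frac T{T+1}}\,Z .
$$

**Algorithm 2 (SLA).**

*Subroutine* Round($k,a$):

1. Find $x_\circ$ with $f_1(x_\circ)\le\min f_1+m$ by cutting planes. Here $f_1$ means $f_s$ at $s=1$.
2. Draw $\ell^{25}$ points from the sampler. *Shrink* each by $x\mapsto(1-s)x+sx_\circ$, and relax it. Let $\hat{\mathbf C}$ be the average of $\mathbf C(Y)$ over the results.
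3. Put $a'=(1+3\delta)a$. Using products with $\hat{\mathbf C}$ only, find $A\succeq0$ with $\hat{\mathbf C}-(a'+\eta)I\preceq A\preceq\hat{\mathbf C}+\eta I$ (Lemma 7). Replace $\Gamma$ by $\Gamma'=I+(A+\eta I)/a'$.

*Main routine:*

1. Set $\Gamma=I$, $k=k_0=\ell^{50}m$ and $a=\ell^{-9}$. While $k=k_0$, the sampler is uniform on the unit ball of the original norm around the latest $x_\circ$. Run $\ell$ *warm-up* rounds.
2. While $k\ge\ell^{50}$, run an *epoch* of $\ell^{22}$ rounds. Append the shrinking and relaxation of its last round to the sampler. Then halve $k$ and multiply $a$ by $1+11\delta$.
3. Recompute $x_\circ$, and set $g=1$ and $s=1/(4m)$. Draw a point, shrink it, and relax it $\lceil 2k\rceil$ times to obtain $X$. Output $x=(X-sx_\circ)/(1-s)$ with probability $\exp(f_s(X)-f(x)-2sm)$. Otherwise repeat this line.

### 3.3 Bidirectional compression: RFG+SLA

The parties run Algorithm 1 with public Gaussian matrices, and draw from each $\mu_G$ by Algorithm 2. They obtain $G^\top MG$ with $m^2$ queries and $p(t_*)/p(t)$ with one. No vector of $\mathbb R^d$ is ever transmitted.

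## 4 Convergence of the methods

### 4.1 Analysis of RFG

Let $U$ be the span of $x_*$ and the eigenvectors of $M$ with eigenvalues above $1$. Let $Q$ be the orthogonal projection onto $U^\perp$, and set
$$
B=(I-Q)+QMQ .
$$
Then $B\preceq I$ and $\dim U\le\operatorname{tr}B\le3r$. The algorithm never computes $B$, but it contracts in the seminorm $|\cdot|_B$.

**Proposition 1.** *Let $|g|_B,|\tilde g|_B\le1/8$. Steps (3) from $g$ and $\tilde g$ can be coupled so that the following holds on an event $\mathcal G$ of overwhelming probability. We have $|g^+|_B,|\tilde g^+|_B\le1/8$ and $\|B^{1/2}G\|\le2$, and for every matrix $A$,*
$$
|A(g^+-\tilde g^+)|\le\tfrac1{16}|A(g-\tilde g)|+\|AG\|\,\xi,
$$
*where $\xi\ge0$ satisfies $\mathbb E[\xi\mathbf 1_{\mathcal G}]\le\frac1{32}|g-\tilde g|_B$.*

**Theorem 1.** *Let Assumption 1 hold, and let $\ell\asymp\log(2Lr/\varepsilon)$. RFG makes $\ell^{O(1)}$ draws from laws $\mu_G$ in dimension $m=\tilde O(r)$. Its output is at negligible TV distance from (1).*

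### 4.2 Analysis of SLA

SLA rests on two communication primitives.

**Proposition 2.** *Let $V=\frac1n\sum_iV_i$ be convex on $\mathbb R^m$. Suppose that $m$, the horizon $t$, the Lipschitz constants of the $\nabla V_i$, and their norms at a public starting point are moderate. All parties can then obtain a common path at negligible TV distance from the Langevin diffusion on $[0,t]$. The expected number of queries is*
$$\tilde O\Big(1+\mathbb E\int_0^t|\nabla V(X_u)|^2du\Big).$$

**Proposition 3.** *In Proposition 2, suppose also that $V$ is smooth and $\nabla^2V\succeq I$. Let $\mu\propto e^{-V}$ have covariance $\Sigma$, and let $\epsilon=\ell^{-O(1)}$. Given a public sample from $\mu$, there is a random matrix $R$ with*
$$
\|\mathbb ER-\Sigma\|\le\epsilon,\qquad \mathbb E|Ru|^2\le|u|^2\quad\text{for all }u.
$$
*For a public vector $u$, the parties can compute $Ru$ with $\tilde O(\mathbb E_\mu\Delta V)$ expected queries.*

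Estimating $\Sigma u$ from a sample would in general give variance of order $m|u|^2$. Proposition 3 removes the factor $m$.

**Theorem 2.** *Let each $f_i:\mathbb R^m\to\mathbb R$ be $L$-Lipschitz, and let their average $f$ be convex. Suppose that the law proportional to $e^{-f}$ has second moment at most $R^2$, and let $\ell\asymp\log(2+mLR/\varepsilon)$. SLA gives all parties a common point within TV distance $\varepsilon$ of this law. Its cost is $\tilde O(m^2)$.*

### 4.3 Analysis of the bidirectional method

**Theorem 3 (Main result).** *Under Assumption 1, RFG+SLA gives the server and all clients a common point within TV distance $\varepsilon$ of (1). Each client sends and receives*
$$
r^2\log^{O(1)}(2Lr/\varepsilon)
$$
*bits in expectation. The bound does not depend on $d$ or $n$.*

Without smoothness, the negative log-evidence replaces (2). In classification, this is the Bayesian code length of the labels.

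**Theorem 4.** *In (1), let $F\ge0$ be convex and let each $F_i$ be $L$-Lipschitz. Suppose that $r\ge1$ and $\mathbb Ee^{-F(\rho Z)}\ge e^{-r}$ for $\rho\in\{\frac12,1,2\}$. The parties can then sample within TV distance $\varepsilon$ of $\pi$ at cost $(r/\varepsilon)^4\log^{O(1)}(2+Ldr/\varepsilon+r/\varepsilon)$.*

### 4.4 Discussion on the communication complexity

The table compares guarantees for TV accuracy $\varepsilon$. The client potentials, including the prior, are $\kappa$-smooth, and logarithmic factors are omitted. When $d<r$, our bound comes from applying Theorem 2 directly.

| Method | Bits per client | Reference |
|---|---|---|
| LMC | $\kappa^2d^2/\varepsilon^2$ | Vempala and Wibisono (2019) |
| B-ELF keeping $\alpha d$ coordinates | $\kappa^2d^2/(\alpha^3\varepsilon^2)$ | Karagulyan and Richtárik (2023) |
| Proximal sampler | $\kappa d\,(\kappa d/\varepsilon)^{o(1)}$ | Guo et al. (2026) |
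| Rounding with function values | $d^3$ | Kook and Vempala (2024); Liu et al. (2026) |
| RFG+SLA | $\min\{r,d\}^2$ | Theorems 2 and 3 |

As an example, take logistic regression with $N$ observations in total and features of norm at most $b$. Then $\log\det(I+M)\le N\log(1+b^2/4)$ and $|x_*|^2\le2N\log2$. The cost is $\tilde O(N^2)$, whatever the number of features.

Polynomial dependence on $r$ is necessary. Give a single client the function $F(x)=-\sqrt r\,x_j$, with $j$ uniform in $\{1,\dots,\lfloor e^{r/8}\rfloor\}$. For large $r$, the largest of these coordinates in a posterior sample identifies $j$ with high probability. Fano's inequality then forces $\Omega(r)$ bits. We do not prove a lower bound of order $r^2$.

Our bounds concern bits. SLA uses about as many rounds as queries, and as written it uses exact local integrals and a quasi-polynomial time grid. Theorem 1 accepts any inner sampler, however. With a polynomial-time sampler based on function values (Lovász and Vempala, 2007), RFG runs in polynomial time and uses $\mathrm{poly}(r,\ell)$ likelihood evaluations at constant accuracy.

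## 5 General scheme of the proofs

**RFG.** The current point is one of the $m$ columns of $G$. A change in this column can be absorbed, in the sharply informed directions, by a small linear change of the coefficients. What remains lies in directions where $F$ is almost flat. The next point therefore moves by only a fraction $\tilde O(\sqrt{r/m})$ of the change.

To make this precise, set
$$D(x)=F(x)-F(x_*)+\langle x_*,x-x_*\rangle .$$
Since $\nabla F(x_*)=-x_*$, we have
$$
0\le D(x)\le\tfrac12|x-x_*|_M^2,\qquad |\langle\nabla D(x),z\rangle|\le|z|_M\sqrt{2D(x)}. \tag{4}
$$
The second bound follows from $0\le D(x+tz)\le D(x)+t\langle\nabla D(x),z\rangle+t^2|z|_M^2/2$.

Call $G$ *regular* if $\|B^{1/2}G\|\le2$, $\|B^{1/2}G\|_F^2\le8r$, and $|G^\top z|\ge|z|/2$ for all $z\in U$.

**Lemma 1.** *Let $k=r\ell^2$.*

*(a) If $|g|_B\le1/8$, then $[g,G']$ is regular except with probability $O(e^{-k})$. The same holds for a matrix with independent $\mathcal N(0,1/m)$ entries.*

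*(b) Let $G$ be regular, let $e$ be a fixed unit vector, and let $w\sim\mu_G$. Then $\log\det(I+2G^\top MG)\le k$. The quantity $D(Gw)+|Gw|_B^2+\langle e,w\rangle^2$ is at most $Ck$, both in expectation and w.o.p. Moreover $|w|\ge\sqrt m/2$ w.o.p.*

**SLA.** At level $k$, the preconditioner is wrong in at most $k$ directions, and smoothing is allowed to cost at most $k$ nats. With this much smoothing, one unit of Langevin time has energy $\tilde O(m^2/k)$. We show that $\tilde O(k)$ units of time and $\tilde O(k)$ covariance products suffice to halve $k$. Each level thus costs $\tilde O(m^2)$.

## 6 Conclusion

For a Gaussian prior and log-concave likelihoods, the communication cost of federated sampling is controlled by the information gain. Under Assumption 1 the size of the model plays no role, and conditioning and accuracy enter only through logarithms.

### 6.1 Future work

Our bounds leave a gap between $r$ and $r^2$. We also do not know whether $\tilde O(r)$ features suffice in the setting of Theorem 4. Finally, our proofs use convexity, whereas ELF assumes only a log-Sobolev inequality. It would be useful to know how RFG mixes under that weaker condition.

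## A Proofs of the propositions

Notation introduced inside a proof is local to that proof.

### A.1 Proof of Proposition 1

Let $\delta=\tilde g-g$ and $\epsilon=|\delta|_B\le1/4$. Use the same $G'$ in both steps, so that $\tilde G=G+\delta e_1^\top$. Both matrices are regular w.o.p., and we fix such a $G'$.

Regularity gives $a\in\mathbb R^m$ with $|a|\le2\epsilon$ such that $b=\delta-Ga$ is orthogonal to $U$. Then $|b|_M=|b|_B\le5\epsilon$. For $w\sim\mu_G$ and $\tilde w\sim\mu_{\tilde G}$, put
$$
v=\tilde w+\tilde w_1a,\qquad x=Gw,\qquad \tilde x=\tilde G\tilde w=Gv+\tilde w_1b .
$$
The laws of $w$ and $v$ are strongly log-concave. Their potentials have gradients $\lambda w+G^\top\nabla F(x)$ and $\lambda v+G^\top\nabla F(\tilde x)+\zeta$, where
$$
\zeta=-\lambda\tilde w_1a+\frac{\langle b,\nabla F(\tilde x)\rangle-\lambda\langle a,\tilde w\rangle}{1+a_1}\,e_1 .
$$
Since $b\perp x_*$, we have $\langle b,\nabla F\rangle=\langle b,\nabla D\rangle$. Thus (4) and Lemma 1(b) give $\mathbb E|\zeta|^2\le C\epsilon^2k$.

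Couple $w$ and $v$ by running their Langevin diffusions from time $-\infty$ with the same Brownian motion. The time derivative of $\mathbb E|w-v|^2$ vanishes, so
$$
\lambda\,\mathbb E|w-v|^2+\mathbb E\langle\nabla F(x)-\nabla F(\tilde x),\,x-\tilde x+\tilde w_1b\rangle=\mathbb E\langle\zeta,w-v\rangle .
$$
Write $\nabla F(x)-\nabla F(\tilde x)=H(x-\tilde x)$ with $0\preceq H\preceq M$. Completing the square shows that the inner product on the left is at least $-\frac14\tilde w_1^2|b|_M^2$. It follows that $\mathbb E|w-v|^2\le C\epsilon^2k$, and hence that $\mathbb E|w-\tilde w|^2\le C\epsilon^2k$.

Let $\mathcal G$ be the event that both matrices are regular and that the bounds of Lemma 1(b) hold for $w$ and $\tilde w$ with $e=e_1$. On $\mathcal G$, the three numbers $|g^+|_B$, $|\tilde g^+|_B$ and $|\tilde w_1|/|\tilde w|$ are at most $C\sqrt{k/m}\le1/16$. Also
$$
\tilde g^+-g^+=\frac{\tilde w_1}{|\tilde w|}\,\delta+G\Big(\frac{\tilde w}{|\tilde w|}-\frac w{|w|}\Big).
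$$
The claim follows with $\xi=4|w-\tilde w|/\sqrt m$, because $k/m\le1/\ell$. ∎

### A.2 Proof of Proposition 2

**Discretization.** Clip each $\nabla V_i$ at norm $e^{\ell^2}$. Convexity and the moderate bounds keep the diffusion away from the clipping region, apart from a Gaussian tail. Use LMC with $N=\lceil e^{C\ell^2}\rceil$ steps of size $h=t/N$, interpolated by public Brownian bridges. For large $C$, Girsanov's theorem shows that the path law and the expected energy change negligibly.

Write $x_{j+1}=x_j+\sqrt{2h}\,Z_j$. Under the LMC law $\mathbb P$, the increment $Z_j$ is conditionally $\mathcal N(u_j,I)$, where $u_j=-\sqrt{h/2}\,\nabla V(x_j)$. Under the reference law $\mathbb Q$, it is standard and can be read from the public randomness. Along a public path, every linear functional of $(u_j)_j$ costs one query.

**Blocks.** Take public standard Gaussian vectors $\xi_j$ and uniform variables $U_j\in(0,1)$. *Mark* step $j$ if $|z_j|>1$, where
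$$z_j=\ell^4\langle u_j,\xi_j\rangle/\sqrt{U_j}.$$
Given the path, the marks are independent. Since $|u_j|$ is tiny, their probabilities satisfy $\frac12\ell^8|u_j|^2\le p_j\le\ell^8|u_j|^2$.

A *block* runs from the current step through the first marked step $\tau$, or to the end of the path. Summing over the block, define
$$
S=\sum|u_j|^2,\qquad \Lambda=\sum\langle u_j,Z_j\rangle,\qquad \Lambda'=\sum\langle u_j,Z_j'\rangle,
$$
where the $Z'_j$ are fresh public Gaussians. Under either law, $S>\ell^{-4}$ has probability at most $e^{1-\ell^4/2}$. The exponential martingale inequality then gives $|\Lambda|,|\Lambda'|\le1/2$, except with probability $e^{-c\ell^4}$.

**Acceptance.** Propose a block from $\mathbb Q$. If $|\Lambda|,|\Lambda'|\le1/2$, accept it with probability $\frac12e^\Lambda\cos\Lambda'$. Repeat until a block is accepted.

Given the block, $\mathbb E\cos\Lambda'=e^{-S/2}$, and $e^{\Lambda-S/2}$ is the likelihood ratio $d\mathbb P/d\mathbb Q$ of the block. So the accepted blocks form a measure within $e^{-c\ell^4}$ of $\frac12\mathbb P$. Summed over at most $N$ blocks, the error is negligible.

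Each block needs $O(1)$ proposals in expectation. The expected number of blocks is at most $1+\ell^8\,\mathbb E_{\mathbb P}\sum_j|u_j|^2$, which is $\tilde O(1+\text{energy})$.

**Finding $\tau$.** For an interval $I$ of steps, $\tilde O(1)$ Gaussian projections estimate $(\sum_{j\in I}z_j^2)^{1/2}$ within a factor $2$, with failure probability $e^{-\ell^4}$. Search the dyadic intervals depth first, from left to right. Skip an interval if its estimate is below $1/2$, and query $z_j$ itself at a leaf.

An expanded interval either contains $\tau$, or lies to its left and has norm at least $1/4$. So each depth has at most $1+16\sum_{j<\tau}z_j^2$ expanded intervals. Integrating over $U_j$ and using $a\log(1/a)\le a\log N+1/N$ gives
$$
\mathbb E\big[z_j^2\mathbf 1_{|z_j|\le1}\mid u_j\big]\le2p_j\log N+1/N .
$$
Since $\mathbb E\sum_{j\le\tau}p_j\le1$, we obtain $\mathbb E\sum_{j<\tau}z_j^2\le2\log N+1$. Each proposal therefore costs $\tilde O(1)$ queries.

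Marks and acceptances are decided by comparison with uniform random variables. Rounding to sufficiently many bits, $\ell^{O(1)}$, changes none of them w.o.p. ∎

### A.3 Proof of Proposition 3

Let $|u|=1$. Simulate a stationary path $X_t$ up to time $\tau=\min\{\tau',\ell^2\}$, where $\tau'$ is an independent standard exponential variable. This costs $\tilde O(\mathbb E_\mu|\nabla V|^2)=\tilde O(\mathbb E_\mu\Delta V)$ queries. Put $H_t=\nabla^2V(X_t)-I\succeq0$. We will compress the equation $\dot w=-H_tw$.

**The scheme.** Let $J=\ell^2$, let $\theta\le1/J$ be a small inverse power of $\ell$, and let $\gamma=\theta/16$. Use a time grid of mesh $e^{-\ell^2}$. End a *tick* at each first grid time at which $\int_0^t\operatorname{tr}H$ has passed another point of a randomly shifted lattice of spacing $\gamma/2$.

These are stopping times, and binary search finds each with $\tilde O(1)$ queries. The random shift makes rounding irrelevant w.o.p. Let $G_j$ be the integral of $H_t$ over the part of tick $j$ before $\tau$. Then $\operatorname{tr}G_j\le\gamma$. Pad with zero matrices to $2^J$ ticks.

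Let $\mathcal D(j)$ be the decomposition of $\{1,\dots,j-1\}$ into maximal dyadic intervals. Give a proper dyadic interval $I$ the weight $c_I=1+\theta(J-1-\log_2|I|)\in[1,2]$. Define
$$
v_j=u-\sum_{I\in\mathcal D(j)}c_I\hat S_I,\qquad \phi_j=G_jv_j,\qquad S_I=\sum_{j\in I}\phi_j,\qquad \hat S_I=\frac1{|I|}\sum_{i=1}^{|I|}\langle S_I,Z_{I,i}\rangle Z_{I,i}.
$$
The $Z_{I,i}$ are public Gaussians. Each $v_j$ is public, and each client holds its share of $S_I$, so $\hat S_I$ costs $|I|$ queries. Padded ticks cost nothing.

The output is $Ru=u-S$, where $S=\sum_j\phi_j$ is obtained with $m$ further queries. It is linear in $u$. The total number of queries is $\tilde O(m+\int_0^\tau\operatorname{tr}H)$, which has the required expectation.

**Second moment.** Apply $2\langle S_I,S_{I'}\rangle=|S_{I\cup I'}|^2-|S_I|^2-|S_{I'}|^2$ to every pair of sibling intervals. This gives
$$
2\sum_j\Big\langle\phi_j,\sum_{I\in\mathcal D(j)}c_IS_I\Big\rangle=|S|^2+\theta\sum_I|S_I|^2-(1+\theta J)\sum_j|\phi_j|^2,
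$$
where $I$ ranges over the proper dyadic intervals.

Let $\mathcal E=\sum_j|v_j|^2_{G_j}$ and $\zeta_j=\sum_{I\in\mathcal D(j)}c_I(\hat S_I-S_I)$. Insert the definition of $v_j$ into $\mathcal E=\sum_j\langle\phi_j,v_j\rangle$. Then use $\sum_j|\phi_j|^2\le\gamma\mathcal E$ and $2|\langle\phi_j,\zeta_j\rangle|\le|v_j|^2_{G_j}+|\zeta_j|^2_{G_j}$. We obtain
$$
\tfrac12\mathcal E+|u-S|^2+\theta\sum_I|S_I|^2\le|u|^2+\sum_j|\zeta_j|^2_{G_j}. \tag{5}
$$
Given the path, the errors $\hat S_I-S_I$ are martingale differences with covariance at most $2|S_I|^2/|I|$ times the identity. Each $I$ belongs to at most $|I|$ of the sets $\mathcal D(j)$. The last sum in (5) therefore has expectation at most $8\gamma\sum_I\mathbb E|S_I|^2$. The left side absorbs this, which proves $\mathbb E|Ru|^2\le1$.

The effect of rounding obeys the same linear recursion, with $u=0$ and a small additional term in $\zeta_j$. By (5), rounding errors are amplified by at most a moderate factor in mean square.

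**Mean.** By linearity, the mean of $Ru$ given the path is the output of the scheme with $\hat S_I=S_I$. For that scheme, write $v_t=v_j$ during tick $j$, and let $w_t=u-\int_0^tHv$. This process is adapted, and (5) gives $|w_t|\le1$. The output is $w_\tau$.

Fix a unit vector $a$, and let $\mathcal L=-\Delta+\nabla V\cdot\nabla$. Following Helffer and Sjöstrand (1994), put
$$\xi=\int_0^\infty\nabla e^{-t\mathcal L}\langle a,\cdot\rangle\,dt .$$
Strong convexity gives $|\xi|\le1$, and differentiation gives $\mathcal L\xi+(I+H)\xi=a$. Integration by parts gives $\mathbb E_\mu\xi=\Sigma a$ and $\mathbb E_\mu[\|\nabla\xi\|_F^2+|\xi|_H^2]\le1$. Itô's formula for $e^{-t}\langle\xi(X_t),w_t\rangle$ now yields
$$
\mathbb E\langle a,w_\tau\rangle-\langle a,\Sigma u\rangle=\mathbb E\int_0^\tau\langle H_t\xi(X_t),w_t-v_t\rangle\,dt+O(e^{-\ell^2}). \tag{6}
$$

During tick $j$, the vector $w_t-v_t$ equals $\sum_{I\in\mathcal D(j)}(c_I-1)S_I$ minus the integral of $Hv_j$ since the tick began. By Cauchy–Schwarz, the second part contributes at most $\gamma\,\mathbb E(\mathcal E\int_0^\tau|\xi|^2_H)^{1/2}=O(\gamma)$ to (6).

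For a time interval $K$, let $N_K=\int_KH_t\xi(X_t)\,dt$. By (5), the first part contributes at most
$$J\sqrt\theta\,\Big(\mathbb E\sum_I|N_{I^+}|^2\Big)^{1/2}.$$
Here $I$ ranges over left siblings, and $I^+$ is the time spanned by the right sibling of $I$ before $\tau$.

It remains to bound this sum. For a stationary reversible process, the spectral theorem gives $\mathbb E(\int_K\mathcal L\psi)^2\le2|K|\,\mathbb E_\mu|\nabla\psi|^2$ (Kipnis and Varadhan, 1986). Since $H\xi=a-\xi-\mathcal L\xi$, every deterministic $K$ satisfies $\mathbb E|N_K|^2\le8|K|^2+4|K|$.

At a fixed depth, the intervals $I^+$ are disjoint. Each is a union of $O(\ell^2)$ dyadic intervals of the time grid, apart from one final partial cell whose contribution is negligible. So the sum at one depth is at most $O(\ell^2)$ times the sum of $|N_K|^2$ over all dyadic grid intervals in $[0,\ell^2]$. The latter has expectation $\tilde O(1)$, independently of $\theta$.

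The bias is therefore $\tilde O(\sqrt\theta)$, which is at most $\epsilon$ for a suitable $\theta$. ∎

## B Proofs of the main theorems

### B.1 Some technical lemmas

For RFG, let $\gamma$ be the law of a $d\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. Define
$$
\Pi(dG,dw)\propto e^{-\lambda|w|^2/2-F(Gw)}\,\gamma(dG)\,dw,
$$
and let $\Pi^\circ$ be $\Pi$ conditioned on $|w|=\sqrt m$. When $|w|=\sqrt m$, the vector $Gw$ is standard Gaussian under $\gamma$. Hence under $\Pi^\circ$ the law of $Gw$ is exactly (1).

**Lemma 2.** *(a) The densities of $\Pi$ and $\Pi^\circ$ with respect to their versions with $F=0$ have $L^2$ norm at most $e^{Cr}$.*

*(b) Under $\Pi$, we have $|w|\in[\sqrt m/2,2\sqrt m]$ w.o.p. On this interval, the log-density of $|w|$ has second derivative in $[-6,-\frac12]$. Its maximizer $s_\lambda$ equals $\sqrt{m/\lambda}\,(1+O(r/m))$ and is $O(\sqrt m)$-Lipschitz in $\lambda$.*

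For SLA we use four published facts about a log-concave law $\mu$ on $\mathbb R^j$, $j\le m$, with covariance $\Sigma$.

- **(F1)** Its Poincaré constant $C_P$ is at most $C\log(2m)\|\Sigma\|\le\ell\|\Sigma\|$ (Klartag, 2023).
- **(F2)** Its differential entropy is at least $\frac12\log\det\Sigma-Cj$ (Klartag and Lehec, 2025).
- **(F3)** Every half-space containing its mean has mass at least $1/e$. If its second moment is at most $R^2$, then $\mu(|x|>tR)\le e^{1-t}$ (Lovász and Vempala, 2007).
- **(F4)** A proximal step with noise variance $T$ divides the $\chi^2$ divergence to $\mu$ by at least $(1+T/C_P)^2$ (Chen et al., 2022).

Recall that $\delta=\ell^{-2}$, and put $t_0=\ell^{-8}$.

**Lemma 3.** *Let $\mu,\mu'$ be positive log-concave densities with covariances $\Sigma,\Sigma'$. Suppose that $\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\mu\|\mu')$ is moderate. Then at most $C\ell^6(1+\mathrm{KL}(\mu'\|\mu))$ eigenvalues of $\Sigma^{-1}\Sigma'$ lie outside $[1-\delta,1+\delta]$.*

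**Lemma 4.** *Let $X$ be log-concave with mean $\bar x$ and covariance $\Sigma$ of moderate norm.*

*(a) For $\Theta=X+(\Sigma/t_0)^{1/2}Z$, we have $(1-\delta)\Sigma\preceq\operatorname{Cov}(X\mid\Theta)\preceq(1+\delta)\Sigma$ w.o.p.*

*(b) If $f$ is convex with moderate Lipschitz constant, then $\mathbb Ef(\bar x+\frac12\ell^{-4}\Sigma^{1/2}Z)\le\mathbb Ef(X)+1$.*

**Lemma 5.** *Let $X$ have a positive log-concave density with covariance $\Sigma$ of moderate norm. Let $\mathbf C=\mathbb E\operatorname{Cov}(X\mid X+Z)$ and $j=N(\Sigma,t_0)$. Then $\mathbf C\preceq\Sigma$, and*
$$
N(\mathbf C,ct_0)\ge ct_0j,\qquad (1-3\delta)\Sigma\preceq_{\ell^{10}(j+1)}\mathbf C .
$$

**Lemma 6.** *Let $X$ be log-concave, let $e^{-\Lambda}$ be the density of $X+Z$, and let $\mathbf C(y)=\operatorname{Cov}(X\mid X+Z=y)$. For $y,h\in\mathbb R^m$, put $b=\Lambda(y+h)-\Lambda(y)-\langle\nabla\Lambda(y),h\rangle$. Then $0\preceq\mathbf C(y)\preceq I$, and*
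$$
\|\mathbf C(y+h)-\mathbf C(y)\|_F\le2+2\sqrt{b\log(1+|h|)},\qquad |(I-\mathbf C(y))h|\le2+2b^{1/3}|h|^{2/3}.
$$

**Lemma 7.** *Let $0\preceq\mathbf C\preceq I$, $a\in(0,1)$ and $N(\mathbf C,a)\le2k$, with $k\ge1$ moderate. Suppose that independent random products with $\mathbf C$, as in Proposition 3, are available. Then $\tilde O(k)$ products suffice to find, w.o.p., a matrix $A\succeq0$ with $\mathbf C-(a+\eta)I\preceq A\preceq\mathbf C+\eta I$.*

### B.2 Proof of Theorem 1

**Stationarity.** Let $\hat\pi$ be the law of $Gw/|w|$ under $\Pi$. The measure $\Pi$ is invariant under $(G,w)\mapsto(GO,O^\top w)$ for orthogonal $O$. Given $w/|w|=e_1$, we have $G=[g,G']$ with $g\sim\hat\pi$ and an independent Gaussian $G'$.

Therefore, if $g\sim\hat\pi$, line 3 of Chain returns a pair with law $\Pi$. The rotation does not affect the law of $Gw/|w|$, so step (3) preserves $\hat\pi$.

Let $A$ be the orthogonal projection onto the span of $x_*$ and the eigenvectors of $M$ with eigenvalues above $e^{-\ell^2}$. Its rank is at most $3re^{\ell^2}$. We treat its range and its kernel separately.

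**Mixing on the range of $A$.** Let $K=\ell^3$. Couple the chain $g_0,\dots,g_K$ with a stationary chain $\tilde g_j$ by Proposition 1. By Gaussian concentration and Lemma 2(a), both starting points have $B$-norm at most $1/8$ w.o.p., and $|A(g_0-\tilde g_0)|\le e^{C\ell^2}$ w.o.p.

Let $\mathbf G=[g_0,G'_1,\dots,G'_K]$ collect all Gaussian columns used. The matrix in step $j$ is $G_j=\mathbf GO_j$, where $O_j$ has orthonormal columns and depends only on the coefficient vectors $w^1,\dots,w^{j-1}$ drawn earlier. Hence $\|AG_j\|\le\|A\mathbf G\|\le e^{C\ell^2}$ w.o.p.

Discard the exceptional events. Proposition 1 with the matrix $B^{1/2}$ gives $\mathbb E|g_j-\tilde g_j|_B\le8^{-j}$. With the matrix $A$, it then gives $\mathbb E|A(g_K-\tilde g_K)|\le Ke^{C\ell^2}8^{-K}$. Thus
$$
|A(g_K-\tilde g_K)|\le e^{-\ell^3/2}\quad\text{w.o.p.} \tag{7}
$$

**The kernel of $A$ stays Gaussian.** By (4), $|(I-A)\nabla F(x)|^2\le2e^{-\ell^2}D(x)$. The joint law of $(\mathbf G,w^1,\dots,w^K)$ has density $\prod_j\mu_{\mathbf GO_j}(w^j)$ with respect to Gaussian times Lebesgue measure. The gradient of the log-density in $(I-A)\mathbf G$ is
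$$
-\sum_j\big(\Xi_j-\mathbb E[\Xi_j\mid G_j]\big)O_j^\top,\qquad \Xi_j=(I-A)\nabla F(G_jw^j)\,(w^j)^\top .
$$
Its mean square is at most $CK^2e^{-\ell^2}\max_j\mathbb E[D(G_jw^j)|w^j|^2]$.

The last expectation is moderate. Indeed, $\mu_G$ is $\lambda$-strongly log-concave with mode of norm at most $2|G^\top\nabla F(0)|$. Also $D(Gw)\le|x_*|_M^2+\|M^{1/2}G\|^2|w|^2$. Both $|\mathbf G^\top\nabla F(0)|$ and $\|M^{1/2}\mathbf G\|$ have moderate moments.

Apply the Gaussian log-Sobolev inequality conditionally on $A\mathbf G$ and all the $w^j$, and then apply Pinsker's inequality. Up to negligible TV error, $(I-A)\mathbf G$ has its Gaussian law and is independent of these variables.

Now $g_K$ is $\mathbf G$ times a unit vector determined by the $w^j$. So, up to negligible error, $(I-A)g_K$ has law $\mathcal N(0,(I-A)/m)$ and is independent of $Ag_K$. The same argument applied to $\Pi$ gives the same statement for $\hat\pi$. The moments needed there follow from Lemma 2(a) and Gaussian tails.

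**Total variation.** Line 2 of Chain preserves the Gaussian law on the kernel of $A$. On the range of $A$, it adds noise much larger than the distance in (7). After line 2, the two chains therefore have laws at negligible TV distance.

Line 2 also changes $\hat\pi$ only negligibly. It is an Ornstein–Uhlenbeck step, which moves a density $h$ with respect to the standard Gaussian by at most $C\sigma\|\nabla h\|_{L^1}$ in $L^1$ (Ledoux, 1994). For the density of $\sqrt m\,g$ under $\hat\pi$, we have $\|\nabla h\|_{L^1}\le\mathbb E_\Pi|w||\nabla F(Gw)|$, which is moderate.

We conclude that Chain returns a pair at negligible TV distance from $\Pi$.

**Choice of $\lambda$.** By Lemma 2(b), each empirical median is within $O(1)$ of $s_\lambda$ w.o.p. Moreover $s_{0.9}>\sqrt m>s_{1.1}$. Bisection thus ends with $|s_\lambda-\sqrt m|=O(1)$. By the same lemma, the density $\beta$ of $|w|$ at $\sqrt m$ is then at least $c$.

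**Conditioning on the sphere.** Normalize $p$ to integrate to one, so that it is the conditional density of $t$ given $(G,u,e)$. Put $\chi=\sqrt m\,p(t_*)/t_*$, with $\chi=0$ if $|u|^2\ge m$. A change of variables shows that $\mathbb E_\Pi\chi=\beta$. It also shows that $\chi/\beta$ is the density of $(G,u,e)$ under $\Pi^\circ$ with respect to its law under $\Pi$.

Without the truncation at $1$, the acceptance probability given $(G,u,e)$ would be exactly $\ell^{-2}\chi/3$, provided $t_*\ge\ell^{-2}$. It is never larger than this. It remains to show that truncation is immaterial.

Call $(G,u,e)$ *good* if $G$ is regular, $t_*\ge\sqrt m/2$, and $t_*$ is within $\ell$ of the mode of $p$. The first two conditions hold w.o.p. under $\Pi^\circ$, by Lemma 1(a), concentration on the sphere, and Lemma 2(a). If only the third fails, then $\chi$ is negligible, because $p$ is $\lambda$-strongly log-concave. So triples that are not good contribute negligibly to $\mathbb E\chi$.

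For a good triple, Lemma 1(b) shows that fewer than $m/2$ eigenvalues of $G^\top MG$ exceed $1$. Hence $|Ge|_M^2\le2$, even if $S$ was computed from a rounded matrix. It follows that $|(\log p)''|\le12$ on $[\sqrt m/4,\infty)$. So $p(t_*)/p(t)\le2$ whenever $|t-t_*|\le\ell^{-2}$, and no truncation occurs.

Each attempt therefore succeeds with probability at least $c\ell^{-2}$. The accepted pair $(G,u+t_*e)$ is at negligible TV distance from $\Pi^\circ$, which proves the theorem. ∎

### B.3 Proof of Theorem 2

In this proof, $\pi\propto e^{-f}$ has mean $\bar x$ and covariance $\Sigma$, and $f_*=\min f$. Throughout the algorithm, $a\in[\ell^{-9},2\ell^{-9}]$ and there are at most $\ell^{24}$ rounds.

With $L=1$, (F3) and the Lipschitz property give the first two of the following bounds. The third follows by contracting toward a minimizer by a factor $2$.
$$
\int e^{f_*-f}\le e^{Cm\ell}\operatorname{vol}\{|x|\le1\},\qquad f(x)-f_*\ge\frac{|x|}R-Cm\ell,\qquad \mathbb E_\pi e^{(f-f_*)/2}\le2^m. \tag{8}
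$$
Define
$$
\omega(\Gamma)=\inf\Big\{P'>0:\ \inf_x\mathbb Ef(x+\Gamma^{1/2}Z/P')\le f_*+m\Big\}.
$$
By convexity, $\omega$ is monotone and subadditive. Also $\omega(t\Gamma)=\sqrt t\,\omega(\Gamma)$, and $\omega(I)\le1$ in the original coordinates.

We maintain four invariants, stated in the current coordinates.

- **(I1)** $N(\Sigma,a)\le k$.
- **(I2)** $\pi(\langle\theta,x-\bar x\rangle>D)\le e^{-k}$ for all unit vectors $\theta$. Here $D=2^{\ell-j}\ell^3k_0$ after $j$ warm-up rounds, and $D=\ell^3k$ during the epochs.
- **(I3)** $\omega(\Gamma)<P$.
- **(I4)** The law of the sampler is at most $e^k\pi$.

Initially (I1) is trivial, and (I2) follows from (F3). Both persist when $\Gamma$ increases. By (I3) and (8), $\Gamma$ has moderate norm, so changes of coordinates preserve moderate bounds. Finally, (I3) gives $f(x_\circ)\le f_1(x_\circ)\le f_*+2m$. By (8), the uniform law on the original unit ball around $x_\circ$ is then at most $e^{k_0}\pi$.

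**Step 1: Smoothing.** Convexity gives $f\le f_s$ and
$$
f_s((1-s)x+sx_\circ)\le(1-s)f(x)+sf_1(x_\circ)\le f(x)+2sm. \tag{9}
$$
The Jacobian $(1-s)^m$ is at least $e^{-2sm}$, and $4sm=g$. Hence $\nu\le e^g\pi$. Also, shrinking turns any law bounded by $e^k\pi$ into one bounded by $e^{k+g}\nu\le e^{3k}\pi$.

**Step 2: Transport.** We claim that any two laws bounded by $e^{3k}\pi$ can be coupled at distance at most $\ell D$, both w.o.p. and in $L^2$.

Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $a$. One-dimensional tail functions of $\pi$ are log-concave. So (I2) and (F3) bound each tail at $7D$ by $e^{6-7k}$. A $\frac12$-net of at most $5^k$ directions then gives
$$\pi(|P_E(x-\bar x)|>14D)\le e^{-5k}.$$
Under any $\rho\le e^{3k}\pi$, this event still has probability at most $e^{-2k}$.

On $E^\perp$, the marginal of $\pi$ has Poincaré constant at most $\ell$, by (F1). By exponential concentration, the $C\sqrt\ell\,k$-neighborhood of a set of mass $e^{-4k}$ has mass at least $1-e^{-k}$. Strassen's theorem therefore couples the marginals of $\rho$ and $\pi$ within that distance, except with probability $e^{-k}$.

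Any extension of this coupling has total distance $O(\sqrt\ell\,D)$ w.o.p. The fourth moments are moderate by (F3), so the bound also holds in $L^2$. The triangle inequality proves the claim.

**Step 3: Relaxation.** Let $X_0$ be a shrunk sample. Strong convexity shows that the endpoint $X$ of its relaxation has, up to negligible error, the conditional law of $\nu$ given $y$. By the Gaussian bridge construction, $X$ given $Y$ has the law of $X'\sim\nu$ given $X'+Z=Y$. Similarly, $Y$ given $y$ has the conditional law of $p=\nu*\mathcal N(0,I)$ under noise of variance $T$.

Let $q$ be the law of $Y$. The conditional laws of $p$ at $y$ and $y'$ are $1/T$-strongly log-concave and differ by the linear tilt $(y-y')/T$. Their $W_2$ distance is therefore at most $|y-y'|$. With Step 2, this gives $W_2(q,p)\le\ell D$.

Differentiation gives $\nabla\log(q/p)(Y)=\mathbb E[y-Y\mid Y]/T$. The law of $(Y,y)$ has KL divergence at most $2k$ from its stationary version. A law at divergence $K$ from $\mathcal N(0,TI)$ has mean of squared norm at most $2TK$. Hence
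$$
\mathbb E_q|\nabla\log(q/p)|^2\le4k/T=4\ell^{-120}.
$$

Let $\rho\le e^{k+g}\nu$, and let $(Y,Y+h)$ be the optimal coupling of $q$ and $\rho*\mathcal N(0,I)$. Then $\|h\|_{L^2}\le W:=2\ell D$. Let $b$ be as in Lemma 6. Displacement convexity of entropy (Otto and Villani, 2000) gives
$$
\mathrm{KL}(\rho*\mathcal N(0,I)\,\|\,p)\ \ge\ \mathrm{KL}(q\|p)+\mathbb E\langle\nabla\log(q/p)(Y),h\rangle+\mathbb Eb .
$$
Consequently
$$
\mathbb Eb\le\mathrm{KL}(\rho\|\nu)+2\ell^{-60}W. \tag{10}
$$

**Step 4: The update.** Let $\bar{\mathbf C}=\mathbb E_q\mathbf C$ and $\mathbf C_\nu=\mathbb E_p\mathbf C$, and let $\Sigma_\nu$ be the covariance of $\nu$. The matrix Hoeffding inequality gives $\|\hat{\mathbf C}-\bar{\mathbf C}\|\le\delta a$ w.o.p.

During an epoch, (10) with $\rho=\nu$ gives $\mathbb Eb\le g$. Lemma 6 then yields $\|\bar{\mathbf C}-\mathbf C_\nu\|_F^2\le Cg\ell$. Put $j_0=\ell^{24}g=\ell^{-26}k$. Using also Lemma 3, which applies because $f_s-f$ is uniformly moderate, we get
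$$
\pm(\bar{\mathbf C}-\mathbf C_\nu)\preceq_{j_0}\delta aI,\qquad (1-\delta)\Sigma\preceq_{j_0}\Sigma_\nu\preceq_{j_0}(1+\delta)\Sigma. \tag{11}
$$
Together with $\mathbf C_\nu\preceq\Sigma_\nu$ and (I1), this gives $N(\hat{\mathbf C},a')\le2k$. During warm-up, the same bound is trivial. So Lemma 7 applies, and the new preconditioner satisfies
$$
I\preceq\Gamma'\preceq(1+2\eta/a)I+\hat{\mathbf C}/a,\qquad \bar{\mathbf C}\preceq(1+4\delta)a\,\Gamma'. \tag{12}
$$

**Step 5: One round halves $D$.** Let $\theta^\top\Gamma'\theta=1$. By (12), $|\theta|\le1$ and $\theta^\top\bar{\mathbf C}\theta\le2a$. In the coupling of Step 3, split $h=\mathbf C(Y)h+(I-\mathbf C(Y))h$. Since $D\ge\ell^3k$, (10) gives $\mathbb Eb\le2\ell^{-4}W$. Lemma 6 and Hölder's inequality now give
$$
|\langle\theta,\mathbb Eh\rangle|\le\sqrt{2a}\,W+2+2(\mathbb Eb)^{1/3}W^{2/3}\le C\ell^{-1/3}D<D/8 .
$$
Thus the means of any two laws bounded by $e^{k+g}\nu$ differ by less than $D/4$ along $\theta$.

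Suppose that $\pi(\langle\theta,x-\bar x\rangle>D/2)>e^{-k}$. Shrink both $\pi$ and its conditioning on this event. By Step 1, both resulting laws are bounded by $e^{k+g}\nu$. Their means differ by at least $(1-s)D/2\ge D/4$ along $\theta$, a contradiction.

So (I2) holds in the new coordinates with $D/2$. It remains true when $k$ is halved.

**Step 6: One epoch halves the count in (I1).** In a given round, let $j=N(\Sigma_\nu,t_0)$. If $j\le\ell^{-11}k$, then (11), Lemma 5 and (12) give
$$
\Sigma\preceq_{k/2}(1+5\delta)(\bar{\mathbf C}+\delta aI)\preceq(1+11\delta)a\,\Gamma' .
$$
This is (I1) for the next epoch. We show that such a round must occur.

At the start of the epoch, let $S=(\Sigma/a-I)_+$, which has rank at most $k$. Transform $S$ as a covariance when the coordinates change. Then $\Sigma\preceq a(\Gamma+S)$ throughout the epoch. The potential
$$\Psi=\log\det(I+\Gamma^{-1}S)$$
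is nonnegative, nonincreasing, and initially $O(k\ell)$.

Consider a round with $j>\ell^{-11}k$, and write $\Gamma'=I+H$. By Lemma 5 and (11), the spectral projection $\mathcal P$ of $\bar{\mathbf C}$ above $ct_0/2$ has rank at least $c\ell^{-19}k-j_0$. Since $t_0/a\ge\ell/2$, (11) and (12) give
$$
16\mathcal P\preceq I+H,\qquad 16\mathcal P\preceq I+S+S'
$$
for some $S'\succeq0$ of rank at most $2j_0$.

For $X\succeq0$, write $\varphi(X)=X(I+X)^{-1}$. If $16\mathcal P\preceq I+X$, every unit vector $v$ in the range of $\mathcal P$ satisfies
$$|(I-\varphi(X)^{1/2})v|^2\le v^\top(I+X)^{-1}v\le1/16 .$$
Therefore $|\varphi(H)^{1/2}\varphi(S+S')^{1/2}v|\ge1/2$ for these $v$. The matrix $\varphi(S+S')-\varphi(S)$ has rank at most $2j_0$ and norm at most $1$. By the concavity of $\log\det$, the decrease of $\Psi$ in this round is
$$
\log\det(I+H)-\log\det\big(I+H-H^{1/2}\varphi(S)H^{1/2}\big)\ \ge\ \operatorname{tr}\varphi(H)\varphi(S)\ \ge\ \tfrac14\operatorname{rank}\mathcal P-2j_0\ \ge\ \ell^{-20}k .
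$$
This cannot happen in all $\ell^{22}$ rounds.

**Step 7: Invariants (I3) and (I4).** The endpoint $X$ of a relaxation has law at most $e^{3k}\pi$. By (8) and the inequalities of Jensen and Markov, $\mathbb E[f(X)\mid Y]\le f_*+\ell^{51}m$ w.o.p. Apply Lemma 4(b) to the conditional law, and then contract toward a minimizer of $f$. This gives $\omega(\mathbf C(Y))\le4\ell^{55}$.

By (12) and subadditivity, $\omega(\Gamma')\le(1+\ell^{-31})\omega(\Gamma)+4\ell^{72}$. Over $\ell^{24}$ rounds, $\omega$ stays below $P$. This proves (I3).

For (I4), use Step 2 to couple $X_0$ with $X'\sim\nu$. At the point $y$, the log-likelihood ratio of $\mathcal N(X_0,(T+1)I)$ to $\mathcal N(X',(T+1)I)$ is at most $\ell^2D^2/T+\ell^2$ w.o.p. After discarding the exceptional events, the law of $y$ is therefore at most $e^{k/4}$ times its stationary law. So the law of $X$ is at most $e^{k/4}\nu\le e^{k/2}\pi$.

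**Step 8: The output.** In line 3 of the main routine, $\ell^{50}/2\le k<\ell^{50}$. By (I2) and log-concavity, $\|\Sigma_\nu\|\le e\|\Sigma\|\le CD^2$. By (F1), the Poincaré constant of $\nu$ is at most $T$. The shrunk sample has law at most $e^{k+1}\nu$, so by (F4) the point $X$ is at negligible TV distance from $\nu$.

By (9), the acceptance probability is at most $1$. The accepted point has density proportional to $e^{-f}$. The acceptance rate is at least $(1-s)^me^{-2sm}\ge1/e$.

**Step 9: The cost of a relaxation.** Every relaxation starts from a law bounded by $e^{2k}\nu$, and satisfies $\|X_0-x_\circ\|_{L^2}=\tilde O(m)$. The distance bound is immediate during warm-up. Afterwards, apply Step 2 at level $k_0$ to $X_0$ and the uniform law on the ball around $x_\circ$.

Let $T_1=T+1$, let $V=f_s+|\cdot-y|^2/(2T_1)$, and let $x_t$ be the diffusion. The function $(x,s)\mapsto f_s(x)$ is jointly convex, and $\partial_sf_s=sP^{-2}\Delta f_s$. Comparing $(x,s)$ with $(x_\circ,1)$ gives
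$$
\frac s{2P^2}\,\Delta f_s(x)\le2m+\langle\nabla f_s(x),x-x_\circ\rangle. \tag{13}
$$

At all times, the law of $(x_t,y)$ is at most $e^{2k}$ times the stationary law. Under the stationary law, $x-y$ is $\mathcal N(0,T_1I)$ and independent of $x$. Hence
$$
\mathbb E|x_t-y|^2\le CT_1(m+k),\qquad \mathbb E|\langle x_t-y,x_t-x_\circ\rangle|\le C\sqrt{T_1k}\,\|x_t-x_\circ\|_{L^2}.
$$
The first bound gives $\|x_t-x_\circ\|_{L^2}\le\tilde O(m)+C\sqrt{T_1(m+k)}$. Since $k\le T$ and $k=\tilde O(m)$, both expectations are $\tilde O(Tm)$.

Use the identity $|x-x_\circ|^2=|y-x_\circ|^2+2\langle x-y,x-x_\circ\rangle-|x-y|^2$. It shows that $\mathbb E|x_t-x_\circ|^2$ varies by only $\tilde O(Tm)$ over time. Itô's formula for $\frac12|x_t-x_\circ|^2$ now gives, for $t\ge T_1$,
$$
\mathbb E\int_0^t\langle\nabla f_s(x_u),x_u-x_\circ\rangle\,du=\tilde O(tm).
$$
By (13), $\mathbb E\int_0^t\Delta f_s(x_u)\,du=\tilde O(tm/s)$. Letting $t\to\infty$ also gives $\mathbb E\Delta f_s(X)=\tilde O(m/s)$.

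Finally, Itô's formula for $V$ shows that the energy equals $\mathbb E\int_0^t\Delta V+\mathbb E[V(x_0)-V(x_t)]$. The last term is $O(m+k)$, by the third bound in (8) applied to $f_s$. Since $m/s=\tilde O(m^2/k)$, Proposition 2 shows that a relaxation costs $\tilde O(Tm/s)=\tilde O(m^2)$ queries.

**Step 10: The total cost.** A draw from the sampler uses at most $\ell$ relaxations. By (8), the minimizer of $f_1$ lies in a ball of moderate radius. The center-of-gravity method therefore finds $x_\circ$ from $O(m\ell)$ rounded gradients and values, using $\tilde O(m^2)$ queries.

For products with $\mathbf C(Y)$, apply Proposition 3 to $f_s+|\cdot-Y|^2/2$, starting at $X$. Run the stationary diffusion for an extra time $\ell^3$ between products, which makes them independent up to negligible error. Each product costs $\tilde O(m+\mathbb E\Delta f_s(X))=\tilde O(m^2/k)$ expected queries, and a round uses $\tilde O(k)$ products.

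Each of the $\tilde O(1)$ rounds thus costs $\tilde O(m^2)$, and so does the output stage. ∎

### B.4 Proof of Theorem 3

The potential of $\mu_G$ is the average of the convex functions $V_i(w)=\lambda|w|^2/2+F_i(Gw)$. As in Section B.2, each $G$ is a Gaussian matrix with $\tilde O(m)$ columns times a matrix with orthonormal columns. So $\|G^\top M_iG\|$ and $|G^\top\nabla F_i(0)|$ are bounded by the corresponding quantities for that Gaussian matrix.

For each client, these quantities are moderate w.o.p., with a bound that does not depend on $d$. Their averages over the clients are also moderate w.o.p., by Jensen's inequality for exponential moments. Hence $V=\frac1n\sum_iV_i$ is strongly convex with moderate smoothness, and its minimizer has moderate norm.

Choose a ball of moderate radius, large enough that $V$ grows with radial slope at least $1$ on its boundary and that $\mu_G$ has negligible mass outside it. Each client replaces $V_i$ by the supremum of its tangent planes at points of this ball. The new average is convex and has moderate Lipschitz constant. It agrees with $V$ on the ball and grows at least linearly outside. For a sufficiently large moderate radius, its law is at negligible TV distance from $\mu_G$ and has moderate second moment.

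Apply Theorem 2 with accuracy $\varepsilon/\ell^{C}$ to each of the $\ell^{O(1)}$ draws in Theorem 1. In the proof of Theorem 2, the Lipschitz constants of the individual clients affect only the size of their replies. A client whose constant exceeds the moderate bound omits the clipping in Proposition 2 and uses a variable-length code for the integer part of each reply. Its expected reply length is still $\tilde O(1)$, so no union bound over the clients is needed.

Each draw costs $\tilde O(m^2)$, as does each computation of $G^\top MG$. Since $m=\tilde O(r)$, the total cost is $\tilde O(r^2)$. The TV errors sum to at most $\varepsilon$. ∎

### B.5 Proof of Theorem 4

Let $m=\lceil Cr^2/\varepsilon^2\rceil$, and let $G$ be a public $d\times m$ matrix with standard Gaussian entries. Put $\mathcal Z(\rho)=\mathbb Ee^{-F(\rho Z)}$. Let $\mathcal Z_G(\rho)$ be the average of $e^{-F(\rho Gw)}$ over the unit sphere.

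**One subspace suffices.** Fix $\rho\in\{\frac12,1\}$. The function $h=e^{-F(\rho\,\cdot)}/\mathcal Z(\rho)$ has Gaussian mean $1$ and is at most $e^r$. For $q$-correlated standard Gaussians $Z,Z'$, let $\phi(q)=\mathbb Eh(Z)h(Z')$. This is a power series with nonnegative coefficients and constant term $1$.

Hypercontractivity gives $\phi(q)\le\|h\|_{1+q}^2\le e^{2rq}$ for $q\ge0$. Comparing with $q=1/r$ when $|q|\le1/r$, we see that the even part of $\phi-1$ is at most $r^2q^2e^{2+2r|q|}$. The inner product of two independent uniform unit vectors is symmetric and subgaussian with variance $O(1/m)$. Hence
$$
\operatorname{Var}\big(\mathcal Z_G(\rho)/\mathcal Z(\rho)\big)\le Cr^2/m. \tag{14}
$$
Draw $w'$ on the sphere with density proportional to $e^{-F(Gw')}$. If $G$ were reweighted by $\mathcal Z_G(1)/\mathcal Z(1)$, then $Gw'$ would have law exactly $\pi$. By (14), omitting this weight costs at most $\varepsilon/4$ in TV.

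**Sampling on the sphere.** By (14), except with probability $O(r^2/m)$, we have $\mathcal Z_G(\rho)\ge\mathcal Z(\rho)/2$ for both values of $\rho$. On this event, cutting planes find $w_0$ with $|w_0|\le1/2$ and $F(Gw_0)\le r+2$.

Use Theorem 2 to draw $w$ from the unit ball with density proportional to $e^{-F(Gw)}$. The constraint is imposed by a penalty $L'(|w|-1)_+$ with $L'$ sufficiently large and moderate. Write $w=(1-t)w'+tw_0$ with $|w'|=1$. The Jacobian of this parametrization is $\mathcal J=(1-t)^{m-1}\langle w'-w_0,w'\rangle$.

If $t\le1/m$, accept $w'$ with probability
$$e^{F(Gw)-F(Gw')}/(2e^2\mathcal J).$$
This is at most $1$, because $\mathcal J\ge1/(2e)$ and $F(Gw)\le F(Gw')+1$. The accepted point has the required law. The acceptance rate is $\mathcal Z_G(1)/(2e^2\mathcal B_G)$, where $\mathcal B_G=\int_0^1m\rho^{m-1}\mathcal Z_G(\rho)\,d\rho$.

**The number of trials.** The function $(z,t)\mapsto tF(z/t)$ is convex. By Prékopa's theorem, $\psi(t)=\log\mathbb Ee^{-tF(Z/t)}$ is concave. Since $\psi(1/2)\ge-r$ and $\psi(1)\le0$, we have $\psi(t)\le\psi(1)+2r(t-1)$ for $t\ge1$. For $\rho\le1$, Jensen's inequality then gives
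$$
\mathcal Z(\rho)\le e^{\rho\psi(1/\rho)}\le\mathcal Z(1)e^{3r(1-\rho)}\le\mathcal Z(1)\rho^{-3r}.
$$
So $\mathbb E\mathcal B_G\le2\mathcal Z(1)$. On the event above, the expected number of trials is therefore $O(1)$.

Stop after $C/\varepsilon$ trials, and run each with accuracy $c\varepsilon^2$. The total TV error is at most $\varepsilon$, and the cost is $\tilde O(m^2)=\tilde O(r^4/\varepsilon^4)$. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

(a) We have $B\preceq I$ and $\dim U\le\operatorname{tr}B\le3r$. The standard singular value bounds for Gaussian matrices, together with Gaussian concentration, give the following with probability $1-O(e^{-k})$:

- $\|B^{1/2}G'\|\le1+C\sqrt{k/m}$;
- $\|B^{1/2}G'\|_F\le\sqrt{3r}+C\sqrt{k/m}$;
- $|G'^\top z|\ge(1-C\sqrt{k/m})|z|$ for all $z\in U$.

Adding a column of $B$-norm at most $1/8$ gives a regular matrix. A Gaussian column satisfies this bound except with probability $O(e^{-k})$.

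(b) We have $M\preceq2L(I-Q)+2QMQ$. For positive semidefinite $X,X'$, also $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{tr}X'$. Hence
$$\log\det(I+2G^\top MG)\le3r\log(1+16L)+32r\le k .$$

Let $b=G^\top x_*$, so that $|b|^2\le4r$. The law $\mu_G$ is proportional to $e^{\langle b,w\rangle-D(Gw)}\mathcal N(0,I/\lambda)$. By regularity, there is $w_0$ with $(I-Q)Gw_0=x_*$ and $|w_0|\le2|x_*|$. It satisfies $|Gw_0-x_*|_M\le4|x_*|$.

To bound the normalizing constant, substitute $w=w_0+v$ and use the upper bound on $D$ in (4). By symmetry, the terms linear in $v$ can only increase the integral. The constant is therefore at least $e^{-Cr}\det(I+G^\top MG/\lambda)^{-1/2}\ge e^{-k}$. It follows that
$$
\mu_G\le e^{2k-D(Gw)}\,\mathcal N(b/\lambda,I/\lambda).
$$
Gaussian moment bounds give $\mathbb E\exp\big(c(D(Gw)+|Gw|_B^2+\langle e,w\rangle^2)\big)\le e^{3k}$. They also give $\mu_G(|w|<\sqrt m/2)\le e^{2k-cm}$. The claims follow. ∎

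### C.2 Proof of Lemma 2

(a) Let $\mathcal Z(\rho)=\mathbb E\exp(\langle x_*,\rho Z\rangle-D(\rho Z))$, which is proportional to $\mathbb Ee^{-F(\rho Z)}$. Shift by $x_*$ and use (4), as in Section C.1. For $\rho\in[\frac12,2]$, this gives
$$\mathcal Z(\rho)\ge e^{-Cr}\det(I+4M)^{-1/2}\ge e^{-Cr}.$$
Thus both densities are at most $e^{Cr+\langle x_*,Gw\rangle}$. Integrating the square over $G$ gives at most $e^{Cr+2r|w|^2/m}$, whose expectation is at most $e^{Cr}$.

(b) The concentration of $|w|$ follows from (a). Let $h=\log\mathcal Z$. Up to a constant, the log-density of $|w|$ at $s$ is
$$(m-1)\log s-\lambda s^2/2+h(s/\sqrt m).$$
All remaining claims follow once we show that $|h'|+|h''|\le Cr$ on $[\frac12,2]$.

Write $x=u+\rho z$ with $u\in U$ and $z\in U^\perp$. Then $e^h$ is proportional to $\int e^{-\Phi}\,du\,dz$, where
$$
\Phi=\dim U\,\log\rho+\frac{|u|^2}{2\rho^2}+\frac{|z|^2}2+F(u+\rho z).
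$$
Under the law proportional to $e^{-\Phi}$, we have $h'=-\mathbb E\Phi'$ and $h''=\operatorname{Var}\Phi'-\mathbb E\Phi''$. With $H=\nabla^2F(x)$,
$$
\Phi'=\frac{\dim U}\rho-\frac{|u|^2}{\rho^3}+\langle\nabla F,z\rangle,\qquad \Phi''=-\frac{\dim U}{\rho^2}+\frac{3|u|^2}{\rho^4}+|z|_H^2 .
$$
The law of $x$ is at most $e^{Cr-D(x)}\mathcal N(\rho^2x_*,\rho^2I)$. Hence $\mathbb E[D+|u|^2+|z|_M^2]\le Cr$, which bounds $\mathbb E\Phi''$.

By (4), $|Q\nabla F|^2\le2D$. Integration by parts gives $\mathbb E\langle\nabla F,z\rangle=\rho\,\mathbb E[\operatorname{tr}QHQ-|Q\nabla F|^2]=O(r)$. This bounds $h'$.

Finally, let $J=(I-Q)+\rho Q$. The Hessian of $\Phi$ in $(u,z)$ is at least $\frac14I+JHJ$. The gradient of $\Phi'$ is $-2u/\rho^3+Q\nabla F+JHz$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}\Phi'\le C\,\mathbb E\big[|u|^2+|Q\nabla F|^2+|z|_H^2\big]\le Cr .\qquad∎$$

### C.3 Proof of Lemma 3

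Let $\mu_t\propto\mu^{1-t}\mu'^{\,t}$, which is log-concave, and let $\Sigma_t$ be its covariance. Put $v(t)=\operatorname{Var}_{\mu_t}\log(\mu'/\mu)$. Differentiating the log-partition function shows that $\int_0^1tv(t)\,dt=\mathrm{KL}(\mu'\|\mu)$. It also shows that $J=\int_0^1v$ is the sum of the two divergences.

In coordinates where $\mu_t$ is isotropic, $\langle\dot\Sigma_t,A\rangle=\operatorname{Cov}_{\mu_t}(x^\top Ax,\log(\mu'/\mu))$ for symmetric $A$. By (F1), this is at most $2\|A\|_F\sqrt{\ell v(t)}$. Thus $\Sigma_t$ has speed at most $2\sqrt{\ell v(t)}$ in the affine-invariant metric on positive definite matrices.

In that metric, the squared distance between $\Sigma$ and $\Sigma'$ is $\sum_i\log^2\lambda_i(\Sigma^{-1}\Sigma')$. Cauchy–Schwarz with the weight $t+1/(1+J)$ gives
$$
\sum_i\log^2\lambda_i\le4\ell\,\big(1+\mathrm{KL}(\mu'\|\mu)\big)\log(2+J).
$$
Each eigenvalue outside $[1-\delta,1+\delta]$ contributes at least $c\ell^{-4}$ to the left side. ∎

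### C.4 Proof of Lemma 4

We use stochastic localization (Eldan, 2013), following Bizeul and Klartag (2025). We may assume that $X$ is isotropic. Let $a_t$ and $A_t$ be the mean and covariance of $X$ given $tX+W'_t$, where $W'$ is an independent Brownian motion. Then, for a Brownian motion $W$,
$$
da_t=A_t\,dW_t,\qquad dA_t=\sum_iT_i\,dW_{i,t}-A_t^2\,dt,
$$
where the $T_i$ are the slices of the conditional third central moment tensor.

(a) Stop when $\|A_t-I\|$ reaches $\delta$. For a unit vector $u$, put $T(u)=\sum_iu_iT_i$. Then $\|T(u)\|_F^2$ is the conditional covariance of $\langle u,x-a_t\rangle$ and $(x-a_t)^\top T(u)(x-a_t)$. By (F1), $\|T(u)\|_F^2\le4\ell\|A_t\|^3\le32\ell$. By symmetry of the tensor, $\sum_iT_i^2\preceq32\ell I$.

Let $\mathcal M_t$ be the stopped martingale part of $A_t$. For real $\theta$, Itô's formula shows that $e^{-16\ell\theta^2t}\operatorname{tr}e^{\theta\mathcal M_t}$ is a supermartingale. The drift of $A_t$ contributes at most $4t_0\le\delta/2$ by time $t_0$. So the process stops before $t_0$ with probability at most $2m\exp(-\delta^2/(256\ell t_0))$, which is negligible.

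(b) Clip the eigenvalues of $A_t$ to $[\frac12,2]$, and integrate the clipped matrix against $dW_t$ to obtain $v_t$. By (a), $v_{t_0}=a_{t_0}$ w.o.p., and both vectors have moderate second moments. Corollary 3.3 of Bizeul and Klartag (2025) states that $\mathbb Ef(W_t/2)\le\mathbb Ef(v_t)$ for convex $f$ of polynomial growth. Jensen's inequality gives $\mathbb Ef(a_{t_0})\le\mathbb Ef(X)$. Combining these three facts proves the claim. ∎

### C.5 Proof of Lemma 5

The bound $\mathbf C\preceq\Sigma$ is the law of total variance. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $t_0$. Let $Y_E=P_E(X+Z)$, and let $\Theta$ be as in Lemma 4, with independent noise.

On $E^\perp$, the noise in $\Theta$ has covariance at most $I$. So $X+Z$ can be generated from $(\Theta,Y_E)$ by adding independent noise, and
$$
\mathbf C\succeq\mathbb E\operatorname{Cov}(X\mid\Theta,Y_E).
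$$
Fix a value of $\Theta$ for which $\Sigma'=\operatorname{Cov}(X\mid\Theta)$ satisfies Lemma 4(a). Let $\Sigma'_E$ be its block on $E$. Given this $\Theta$, the mutual information between $X$ and $Y_E$ is at most $\frac12\log\det(I+\Sigma'_E)\le Cj\ell$.

By (F2), the conditional entropy of $P_EX$ given $Y_E$ is at least
$$
\tfrac12\log\det\big(\Sigma'_E(I+\Sigma'_E)^{-1}\big)-Cj\ \ge\ \tfrac j2\log(ct_0).
$$
The Gaussian maximum entropy bound gives $\operatorname{tr}(P_E\mathbf C)\ge2ct_0j$, after adjusting $c$. Since $\mathbf C\preceq I$, also $\operatorname{tr}(P_E\mathbf C)\le ct_0j+N(\mathbf C,ct_0)$. This proves the first displayed claim.

For the second, apply Lemma 3 to the laws of $X$ given $\Theta$ and given $(\Theta,Y_E)$. Their log-ratio is $-|P_Ex-Y_E|^2/2$ plus a constant, so the sum of their divergences is moderate w.o.p. The lemma gives
$$
\operatorname{Cov}(X\mid\Theta,Y_E)\succeq(1-\delta)^2\Sigma-\Sigma^{1/2}A\,\Sigma^{1/2}
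$$
for a random $A\succeq0$ with $\mathbb E\operatorname{tr}A\le C\ell^7(j+1)$. On the exceptional events we take $A=I$. The matrix $\mathbb EA$ has at most $C\ell^9(j+1)$ eigenvalues above $\delta$, which proves the claim. ∎

### C.6 Proof of Lemma 6

We have $\nabla^2\Lambda=I-\mathbf C$. The law of $X$ given $X+Z=y$ is $1$-strongly log-concave. So $\mathbf C\preceq I$, and by the Poincaré inequality the form
$$\mathcal Q(\phi,\psi)=\mathbb E\langle\nabla\phi,\nabla\psi\rangle-\operatorname{Cov}(\phi,\psi)$$
is positive semidefinite.

Center the conditional law. Take $\phi=\langle e,x\rangle$ with $e=h/|h|$, and $\psi=x^\top Ax$ with $A$ symmetric. Then $\mathbb E\langle\nabla\phi,\nabla\psi\rangle=0$ and $\operatorname{Cov}(\phi,\psi)=\langle\partial_e\mathbf C,A\rangle$. Also $\mathcal Q(\psi,\psi)\le4\|A\|_F^2$. Cauchy–Schwarz for $\mathcal Q$ gives
$$
\|\partial_e\mathbf C(y+te)\|_F\le2\sqrt{\alpha(t)},\qquad \alpha(t)=e^\top(I-\mathbf C(y+te))e\in[0,1].
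$$
Moreover $b=\int_0^{|h|}(|h|-t)\alpha(t)\,dt$.

For the first inequality, integrate the derivative bound along the segment. The last unit of length contributes at most $2$. By Cauchy–Schwarz, the rest contributes at most $2\sqrt{b\log(1+|h|)}$.

The second inequality is trivial if $|h|\le2$. Otherwise, the derivative bound shows that $\sqrt\alpha$ is $1$-Lipschitz, and so $b\ge|h|\,\alpha(0)^{3/2}/6$. Therefore
$$|(I-\mathbf C(y))h|\le\sqrt{\alpha(0)}\,|h|\le(6b)^{1/3}|h|^{2/3}.\qquad∎$$
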